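# Stable Recovery of Sparse Nonnegative Vectors by Linear Programming from $(2+\epsilon)k$ Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $y=Ax$, where $A$ is a $d\times n$ matrix, $d<n$, and $x\ge0$. Donoho and Tanner proved that linear programming recovers every such $x$ with at most $k$ nonzeros exactly when the polytope generated by $A$ is outwardly $k$-neighborly. Cyclic polytopes achieve this with $d=2k$, but they can magnify small departures from sparsity by a factor exponential in $k$.

We give a quantitative form of the theorem, in which the worst magnification equals a ratio $R$ of distances to supporting hyperplanes. Our main result determines the best possible $\log R$ up to a polylogarithmic factor. For $0<\epsilon\le1$, $(2+\epsilon)k\le d<n$ and $\gamma=1+(k/d)\log(n/k)$, the optimum over all $d\times n$ matrices satisfies
$$\gamma/4-3\le \log R\le C\epsilon^{-3}\gamma\log^5(2\gamma).$$
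Thus, for fixed $\epsilon$, a suitable system of $\lceil(2+\epsilon)k\rceil$ equations has a magnification bounded in terms of $n/k$ alone, and the bound is nearly polynomial in $n/k$. The coefficient 2 cannot be lowered. A similar upper bound holds for the magnification of measurement noise. In particular, when $d/n$ is fixed, every sparsity fraction $k/d<1/2$ can be reached with stability constants independent of $n$.

**Key Words and Phrases:** Neighborly Polytopes. Linear Programming. Nonnegative Sparse Recovery. Instance Optimality. Hermite Interpolation.

## 1 Introduction

Suppose that a nonnegative vector $x\in\mathbf R^n$ is observed through $d<n$ equations $y=Ax$, and that we try to recover it by solving
$$(LP)\qquad \min 1'\hat x\quad\text{subject to}\quad A\hat x=y,\quad \hat x\ge0 .$$
Let $a_1,\dots,a_n$ be the columns of $A$, let $a_0=0$, and let $P=\operatorname{conv}\{a_0,\dots,a_n\}$. Donoho and Tanner [6, Theorem 1] showed that $(LP)$ recovers all $x$ with at most $k$ nonzeros if and only if $P$ is *outwardly $k$-neighborly*: the columns are distinct vertices, and any $k$ of them span a face that misses the origin. Gale's cyclic polytopes [11] have this property with $d=2k$, for every $n$.

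That theorem concerns exactly sparse vectors. Write $\sigma_k(x)$ for the sum of all but the $k$ largest entries of $x\ge0$. One wants an error of at most a moderate multiple of $\sigma_k(x)$, a property known as instance optimality [4]. Neighborliness alone does not control the multiple, so we measure it as follows.

Say that $P$ is *outwardly $k$-neighborly with ratio $R$* if, for each $T\subset\{1,\dots,n\}$ with $|T|\le k$, some affine function $\phi_T$ on $\mathbf R^d$ satisfies
$$\phi_T(a_j)=0\ \ (j\in T),\qquad 1\le\phi_T(a_j)\le R\ \ (j\notin T,\ j\ge1),\qquad \phi_T(0)\ge1. \tag{1.1}$$
So the face spanned by $T$ has a supporting hyperplane whose distances to the other columns agree within a factor $R$.

**Theorem 1** *Let $A$ be a $d\times n$ matrix and $1\le R\le\infty$. The following are equivalent.*

- *$P$ is outwardly $k$-neighborly with ratio $R$.*
- *For all $x,\hat x\ge0$ with $A\hat x=Ax$ and $1'\hat x\le1'x$,*
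$$\sum_j (x_j-\hat x_j)_+\le R\,\sigma_k(x). \tag{1.2}$$

With the convention $\infty\cdot0=0$, the case $R=\infty$ is the theorem of [6]. The left side of (1.2) lies between $\frac12\|x-\hat x\|_1$ and $\|x-\hat x\|_1$. Hence every solution of $(LP)$ has error at most $2R\sigma_k(x)$.

Theorem 1 is a short duality argument. The substance of this paper is to find out which ratios can occur.

### 1.1 The Best Ratio

Let $R(d,n,k)$ be the infimum of the ratios attained by $d\times n$ matrices. It is infinite if $d<2k$ and $n\ge d+2$. For $d\ge2k$ it is finite, but the standard examples are very poor. The matrix of the lowest Fourier frequencies on $n$ equispaced points has ratio at least $n^{-1/2}(n/\pi d)^k$ (Section 2.3).

Throughout, $k\ge1$, logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

**Theorem 2** *Let $0<\epsilon\le1$ and $(2+\epsilon)k\le d<n$. Put $\gamma=1+(k/d)\log(n/k)$. Then*
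$$\gamma/4-3\ \le\ \log R(d,n,k)\ \le\ C\epsilon^{-3}\,\gamma\,\log^5(2\gamma).$$

Take $\epsilon$ fixed, $d=\lceil(2+\epsilon)k\rceil$ and $n/k$ large. The theorem gives
$$R(d,n,k)\le (n/k)^{O((\log\log(n/k))^5)},$$
and shows that a positive power of $n/k$ is unavoidable. In the Fourier example the exponent is of order $k$. At the other end, $d\ge k\log(n/k)$ gives a bounded ratio, as is familiar from random matrices. The theorem covers all values of $d$ in between.

### 1.2 Noise and Proportional Growth

The upper bound comes from the following result.

**Theorem 3** *Let $0<\epsilon\le1$, $k\le n$ and $d\ge(2+\epsilon)k$. Put*
$$L=\log\frac{8n}{\epsilon k},\qquad \Gamma=\exp(C\epsilon^{-2}L\log^5L).$$
*There is a $d\times n$ matrix $A$ of spectral norm at most 1 such that*
$$\|z\|_2\le\Gamma\|Az\|_2\quad\text{for every $z\in\mathbf R^n$ with at most $k$ negative entries.}$$

The noise bound in [6, Theorem 5] has an unspecified constant depending on $A$ and $k$. For our matrices the constant is controlled by $n/k$ and $\epsilon$. Let $x_{[k]}$ keep the $k$ largest entries of $x$ and set the others to zero.

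**Corollary 1.1** *Let $A$ be as in Theorem 3. If $x,\hat x\ge0$, $\|y-Ax\|_2\le\nu$ and $\|y-A\hat x\|_2\le\nu$, then*
$$\|\hat x-x\|_2\le2\Gamma\nu+(\Gamma+1)\|x-x_{[k]}\|_2 .$$

Now let $d=\lfloor\delta n\rfloor$ and $k=\lfloor\rho d\rfloor$. Cyclic polytopes reach $\rho=1/2$, but need not be stable. Gaussian matrices fail above a threshold that tends to zero with $\delta$ [7, 8]. At $\delta=0.1$ they fail on most supports once $\rho>0.241$. Stability does not force any such loss.

**Corollary 1.2** *Fix $0<\delta<1$ and $0<\rho<1/2$, and let $d=\lfloor\delta n\rfloor$, $k=\lfloor\rho d\rfloor$. For all large $n$ there is a $d\times n$ matrix of spectral norm at most 1 that satisfies both (1.2) and the conclusion of Corollary 1.1, with $R$ and $\Gamma$ depending only on $\delta$ and $\rho$.*

### 1.3 Earlier Work

Juditsky, Kılınç Karzan and Nemirovski [14] give dual conditions and error bounds for recovery with sign constraints, and Theorem 1 is of the same type. For Gaussian matrices, the guarantees of [7] were refined by Stojnic [17]; such matrices need $d$ of order $k\log(n/k)$. Morgenshtern and Candès [15] quantify the instability of Fourier data when positive sources cluster.

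The closest work is that of Zarucha and Jung [18]. They establish robust nonnegative recovery with $d$ of order $k$, and use a volume argument to show that the constants must deteriorate when $d$ is much smaller than $k\log(n/k)$. Our lower bound is an argument of that kind, following [9]. A related tradeoff between margin and dimension has been studied for top-$k$ retrieval [2]. The new results here are Theorem 3 and the upper bound in Theorem 2. We know of no earlier upper bound close to the volume bound when $d=O(k)$.

We borrow several ideas. Combining short polynomial codes into a long code of nearly optimal rate is familiar from [1]. Our cascade of registers resembles the merging of buffers in streaming algorithms [16]. The last step projects a small union of subspaces, as in model-based compressed sensing [3]. Section 4.4 uses hashing to produce a short list of candidates, as in group testing [13].

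### 1.4 Contents

Section 2 proves Theorem 1 and the lower bounds. Section 3 constructs a linear encoding under which every vector with at most $k$ negative entries becomes nearly sparse, with few possible supports. Section 4 compresses this encoding and proves the remaining results. Section 5 describes what is left open. The Appendix proves an interpolation lemma.

## 2 Equivalence

We write $z=z^+-z^-$ for the decomposition into positive and negative parts.

### 2.1 Theorem 1, Forward Direction

Put $z=\hat x-x$ and $z_0=1'x-1'\hat x\ge0$. Then $\sum_{j=0}^n z_j\phi(a_j)=0$ for every affine $\phi$.

Let $S$ index the $k$ largest entries of $x$, and let $T=\{j\in S:z_j<0\}$. Apply the identity to $\phi_T$. Since $z^-\le x$,
$$1'z^-=z_0+1'z^+\le R\sum_{j\notin S}z_j^-\le R\,\sigma_k(x).\qquad\square$$

### 2.2 Theorem 1, Converse Direction

Suppose (1.1) has no solution for some $T$. The vectors $(\phi(a_j))_{j=0}^n$, with $\phi$ affine, form a subspace of $\mathbf R^{n+1}$. This subspace misses the polyhedron of values permitted by (1.1). Hence some $(z_0,z)$ is orthogonal to the subspace and has positive infimum on the polyhedron. This means
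$$Az=0,\qquad z_0=-1'z\ge0,\qquad z_0+\sum_{j\notin T}z_j^+>R\sum_{j\notin T}z_j^- ,$$
where the sums run over $j\ge1$. Take $x=z^-$ and $\hat x=z^+$. Then $A\hat x=Ax$ and $1'\hat x\le1'x$, while
$$\sum_j(x_j-\hat x_j)_+=z_0+1'z^+>R\,\sigma_k(x).$$
So (1.2) fails. $\square$

### 2.3 Obstructions

*Too few equations.* Suppose $d<2k$ and $n\ge d+2$. Some $z\ne0$ with at most $d+2\le2k+1$ nonzeros has $Az=0$ and $1'z=0$. One of $z^+,z^-$ has at most $k$ nonzeros, so (1.2) fails for every $R$.

*Fourier matrices.* Let $d$ be even, and let the rows of $A$ be $\cos(2\pi lj/n)$ and $\sin(2\pi lj/n)$ for $1\le l\le d/2$. Take $T=\{1,\dots,k\}$ and $w_j=\phi_T(a_j)$. One entry of the $k$-th cyclic difference of $w$ equals $w_{k+1}\ge1$. By Parseval's identity that difference has norm at most $(\pi d/n)^k\|w\|_2$. Therefore $R\ge n^{-1/2}(n/\pi d)^k$.

*The lower bound in Theorem 2.* There is a family of at least $(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$, each of size $k$, whose pairwise intersections have size less than $k/2$ [10, Lemma 10.12]. Given (1.1) with $R<\infty$, consider the seminorm
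$$\|z\|_*=\max_T\Big|\sum_{j=1}^n z_j\phi_T(a_j)\Big|.$$
It induces a norm on a quotient of dimension at most $d+1$. The indicator vectors of our subsets have norm at most $Rk$ and mutual distances at least $k/2$. Comparing volumes gives
$$(n/4k)^{k/2}\le(1+4R)^{d+1}\le(5R)^{2d}.$$
Since $d\ge2k$, it follows that $\log R\ge\gamma/4-3$. $\square$

## 3 An Encoding Along Trees

We place the entries of $z$ at the leaves of binary trees and pass information toward the roots. Each node stores a short list of polynomial moments, which we call a register. Each negative entry of $z$ uses up two moments.

Long lists of moments are badly conditioned, so we limit their length. Moments that do not fit are grouped in pairs and sent to a second register, whose entries lie in $\mathbf R^2$. Its overflow goes to a third register, with entries in $\mathbf R^4$, and so on. The total amount of significant data stays close to $2k$. What leaves the last register comes in a few large blocks, so there are few possibilities for where it is located.

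### 3.1 Preliminaries

Fix an integer $M$. A *sequence* is a list $\xi=(\xi_0,\dots,\xi_{M-1})$ of vectors of a common dimension. In this section and the Appendix, $\|\cdot\|$ and all distances use the maximum over scalar coordinates.

For $0\le q<M$ we use two kinds of cones of *type* $q$:
$$\mathcal C_q=\{\xi:\ \xi_a=0\text{ for }a\ge q\},\qquad \mathcal C_q^+=\{\xi:\ \xi_q\ge0,\ \xi_a=0\text{ for }a>q\}.$$
The second kind is used only for scalar entries and even $q$. The *head* of a cone is the set of positions not forced to vanish: $a<q$ for $\mathcal C_q$, and $a\le q$ for $\mathcal C_q^+$.

A triple of sequences $\xi=(\xi^{-1},\xi^0,\xi^1)$ acts on polynomials $F(t)$ by
$$\langle F\rangle=\sum_{c=-1}^1\sum_{a<M}\xi^c_a\,\frac{F^{(a)}(c)}{a!}.$$
Its *moments* are $\mu_a=\langle t^a\rangle$, $0\le a<M$. The next lemma says that types add when we pass to moments. It is proved in the Appendix.

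**Lemma 3.1** *There is $K=K(M)$, with $1\le K\le2^{CM}$, for which the following hold. Always $\|\mu\|\le K\|\xi\|$. Suppose each $\xi^c$ is within $\beta$ of a cone of type $q_c$, all three cones being of the same kind, and suppose $q=\sum_cq_c<M$. Let $H$ be the maximum of $\|\mu_a\|$ over the head of the cone of that kind and type $q$. Then*
$$\max(\|\xi\|,\|\mu\|)\le K(H+\beta). \tag{3.1}$$
*For cones of the second kind, also*
$$\mu_q\ge-K\Big(\beta+\max_{a<q}|\mu_a|\Big). \tag{3.2}$$

A maximum over the empty set is taken to be zero.

### 3.2 The Construction

Given $\epsilon,k,n$ as in Theorem 3, put
$$\tau=\Big\lceil\frac{\epsilon k}3\Big\rceil,\quad h=\Big\lceil\log_2\frac{4n}{\epsilon k}\Big\rceil,\quad r=\lceil\log_2h\rceil,\quad \Delta=2\Big\lceil\frac{36r}\epsilon\Big\rceil,\quad M=5\Delta(r+1).$$
Thus $M$ is of order $r^2/\epsilon$. A tolerance $0<\eta\le1/(4K^2)$ will be chosen in Section 4.2. Set
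$$\omega=\frac{\eta}{3K},\qquad\Lambda=2K\omega^{-M},\qquad\lambda=\tfrac14\Lambda^{-r-1}.$$

Take $\tau$ complete binary trees of height $h$. They have at least $n$ leaves. Write the entries of $z$ on $n$ of the leaves and zeros on the rest.

The height of a node is its distance from the leaves. If the height of an internal node $v$ is an odd multiple of $2^l$, give it the *capacity*
$$m_v=\Delta(r+1-l).$$
Capacities are multiples of $\Delta$ between $\Delta$ and $M/5$. On a path to the root, any two nodes of equal capacity have a node of smaller capacity between them.

Each node $v$ holds sequences $s^1_v,\dots,s^r_v$, its *registers*. The entries of $s^i_v$ lie in $\mathbf R^{2^{i-1}}$. At a leaf carrying $z_j$, set $s^1_v=(z_j,0,\dots,0)$ and let the other registers be zero.

At an internal node $v$ with children $v',v''$, start with the inflow $u^1_v=0$. For $i=1,\dots,r$ do the following.

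1. Form the moments $\mu$ of the triple $\xi=(\Lambda^{-i}s^i_{v'},\ \Lambda^{-i}s^i_{v''},\ u^i_v)$, and put $w_a=\omega^{a+1}\mu_a$.
2. Let $s^i_v$ consist of the terms $w_a$ with $a<m_v$, followed by zeros.
3. Group the terms $w_{m_v},\dots,w_{M-1}$ into consecutive pairs. These pairs, followed by zeros, form the next inflow $u^{i+1}_v$.

The *output* of $v$ is $o_v=u^{r+1}_v$; for a leaf put $o_v=0$. Define $\Phi z$ to be the list of all registers at the roots, together with the sequences $\lambda^{|v|}o_v$ for all internal nodes. Here $|v|$ is the distance from $v$ to its root.

The map $\Phi$ is linear. Its number $N$ of scalar coordinates satisfies
$$\tau2^hM\le N\le\tau2^{h+r}M.$$
Since $K\omega\le1$, no step increases the maximum norm. Treating the trees separately, we get
$$\|\Phi z\|_2^2\le2^{h+r}M\|z\|_2^2\qquad\text{for all }z. \tag{3.3}$$

For the analysis, fix $z$ with at most $k$ negative entries. We assign a type to every sequence above. The types depend on the signs of $z$, although $\Phi$ does not.

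At a leaf, register 1 has type $q^1_v=2$ if the entry is negative and type 0 otherwise. The other registers have type 0. At an internal node, give $u^1_v$ the type $p^1_v=0$ and define
$$\bar q^i_v=q^i_{v'}+q^i_{v''}+p^i_v,\qquad q^i_v=\min(\bar q^i_v,m_v),\qquad p^{i+1}_v=\Big\lceil\tfrac12(\bar q^i_v+\chi_i-m_v)_+\Big\rceil, \tag{3.4}$$
where $\chi_1=1$ and $\chi_i=0$ for $i\ge2$. These are the types of $w$, $s^i_v$ and $u^{i+1}_v$ respectively.

Sequences at stage $i=1$ are assigned the cones $\mathcal C^+_q$; their types are all even. All later sequences are assigned the cones $\mathcal C_q$. Note that $p^{i+1}_v$ counts the pairs that meet the head of $w$. Since $p_v^{i+1}\le\bar q^i_v/2$, induction on $i$ gives $\bar q^i_v\le4M/5$. So Lemma 3.1 always applies.

### 3.3 Errors Do Not Accumulate

Put $S^i_v=\max_{j\le i}\|s^j_v\|$, with $S^0_v=0$, and put $W_v=\max(S^r_v,\|o_v\|)$.

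**Lemma 3.2** *At every node, $s^i_v$ is within $\eta S^i_v$ of its cone. At every internal node, $o_v$ is within $\eta W_v$ of its cone, and*
$$\max(S^r_{v'},S^r_{v''})\le\Lambda^{r+1}W_v. \tag{3.5}$$

**Proof.** The assertion is clear at the leaves. Fix an internal node $v$, and assume the assertion for its children. Write
$$Y^i=\max(S^i_{v'},S^i_{v''}),\qquad W^i=\max(S^i_v,\|u^{i+1}_v\|).$$
We prove by induction on $i$ the claim about $s^i_v$, together with
$$\Lambda^{-i}Y^i\le\Lambda W^i,\qquad u^{i+1}_v\text{ is within }\eta W^i\text{ of its cone}. \tag{3.6}$$
For $i=0$ all quantities vanish. The case $i=r$ gives the lemma.

Let $\xi,\mu,w$ be as in stage $i$. Let $H$ and $\hat H$ be the maxima of $\|\mu_a\|$ and $\|w_a\|$ over the head of type $\bar q=\bar q^i_v$. Put $Z=\max(\|\xi\|,S^{i-1}_v)$.

We have $W^{i-1}\le Z$. By (3.6) for $i-1$,
$$\Lambda^{-i}Y^i\le\max(\|\xi\|,\Lambda^{-i}Y^{i-1})\le\max(\|\xi\|,W^{i-1})\le Z.$$
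Hence all three members of $\xi$ are within $\beta=\eta Z$ of their cones. By (3.1), $\|\xi\|\le KH+Z/2$. Therefore
$$Z\le\max(2KH,S^{i-1}_v),\qquad\beta\le\max(H,S^{i-1}_v). \tag{3.7}$$
Since $H\le\omega^{-M}\hat H\le\omega^{-M}W^i$, we get $Z\le\Lambda W^i$. This is the first part of (3.6).

If $a$ lies beyond the head, then $\omega^aH\le\hat H$. So (3.1) and (3.7) give
$$\|w_a\|\le2K\omega^{a+1}\max(H,S^{i-1}_v)\le\eta\max(\hat H,S_v^{i-1}).$$

When $i=1$ we must also bound the negative part of $w_{\bar q}$. In this case (3.7) gives $\beta\le2K\eta H\le H/(2K)$. Put $H'=\max_{a<\bar q}|\mu_a|$. If $\mu_{\bar q}<0$, then (3.2) yields
$$|\mu_{\bar q}|\le KH'+\tfrac12(H'+|\mu_{\bar q}|).$$
Thus $|\mu_{\bar q}|\le3KH'$, and so $|w_{\bar q}|\le3K\omega\hat H=\eta\hat H$.

In all cases, then, $w$ is within $\eta\max(\hat H,S^{i-1}_v)\le\eta W^i$ of its cone. The second part of (3.6) follows.

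Finally consider $s^i_v$. If $\bar q\ge m_v$, it lies exactly in the cone of type $m_v$. If $\bar q<m_v$, it contains the whole head of $w$. Then $\max(\hat H,S^{i-1}_v)\le S^i_v$, so $s^i_v$ is within $\eta S^i_v$ of its cone. $\square$

### 3.4 Counting Coordinates

Let $T_1\le2k$ be the sum of the types $q^1_v$ over the leaves. For $2\le i\le r+1$ put $T_i=\sum_vp^i_v$. We regard $T_i$ as the total load entering stage $i$. It enters at the leaves when $i=1$, and at internal nodes otherwise.

For $i\le r$, call an internal node *full* at stage $i$ if $\bar q^i_v\ge m_v$. Let $Q_i$ be the sum of $q^i_v$ over the roots. Summing (3.4) over the forest gives
$$T_i=Q_i+\sum_{v\text{ full}}(\bar q^i_v-m_v). \tag{3.8}$$

Rounding costs a little at each full node. The varying capacities were chosen to make such nodes rare.

**Lemma 3.3** *At most $3T_i/\Delta$ nodes are full at stage $i$.*

**Proof.** Fix $i$. A *feeder* of a full node $v$ is a full proper descendant with no full node strictly between it and $v$. Let $l_v$ be the load entering at those nodes whose first full node on the way to the root, counting the node itself, is $v$. Then $\sum_v l_v\le T_i$ and
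$$\bar q^i_v=l_v+\sum_{u\text{ feeder of }v}m_u .$$

At most $T_i/\Delta$ full nodes have $l_v\ge\Delta$. These include all full nodes without feeders.

The full nodes form a forest under the feeder relation, and a forest has no more branching nodes than leaves. So at most $T_i/\Delta$ full nodes have two or more feeders.

Each remaining full node $v$ has exactly one feeder $u$, and $l_v<\Delta$. Then $m_v\le\bar q^i_v<m_u+\Delta$, so $m_v\le m_u$. Every node strictly between $u$ and $v$ carries load at least $m_u$ without being full, so its capacity exceeds $m_u$. By the choice of capacities, this rules out $m_v=m_u$. Hence $\bar q^i_v-m_v\ge\Delta$, and (3.8) allows at most $T_i/\Delta$ such nodes. $\square$

Let $I(z)\subset\{1,\dots,N\}$ be the set of scalar coordinates of $\Phi z$ that lie in the head of a root register or of an output. Let $\mathcal F$ be the family of all sets $I(z)$, as $z$ ranges over vectors with at most $k$ negative entries. This family does not depend on $\eta$.

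**Lemma 3.4** *Each member of $\mathcal F$ has at most $2k+\epsilon k/3+\tau$ elements, and $\log|\mathcal F|\le C\tau M$.*

**Proof.** By (3.4), $p^{i+1}_v=0$ unless $v$ is full, and in that case $2p^{i+1}_v\le\bar q^i_v-m_v+2$. So (3.8) and Lemma 3.3 give
$$Q_i+2T_{i+1}\le(1+6/\Delta)T_i.$$
Iterating, and using $6r/\Delta\le\epsilon/12$, we obtain
$$|I(z)|-\tau=\sum_{i=1}^r2^{i-1}Q_i+2^rT_{r+1}\le2k(1+6/\Delta)^r\le2k+\epsilon k/3.$$
The term $\tau$ accounts for the extra head position in register 1 of each root.

In particular $T_{r+1}\le3k/2^r\le3k/h$. The heads of the outputs therefore occupy at most $3k/h$ vector positions. There are at most $\tau B$ such positions in all, where $B=2^hM$. The number of possibilities is at most
$$\sum_{j\le3k/h}\binom{\tau B}{j}\le B^{3k/h}(1+1/B)^{\tau B}\le B^{3k/h}e^\tau.$$
The types at the roots have at most $M^{r\tau}$ possibilities. Since $h\ge\log_2(4/\epsilon)$, we have $\log B\le Ch$. Therefore
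$$\log|\mathcal F|\le Ck+\tau+r\tau\log M\le C\tau M.\qquad\square$$

### 3.5 Near Sparsity

**Lemma 3.5** *Let $z$ have at most $k$ negative entries. Write $\Phi z=f+b$, where $f$ is the restriction of $\Phi z$ to $I(z)$. Then*
$$\|z\|_2\le\sqrt2\,\lambda^{-h}\|\Phi z\|_2,\qquad \|b\|_j\le3M2^r\eta\,\|\Phi z\|_j\quad(j=1,2).$$

**Proof.** Put $V_v=\lambda^{|v|}W_v$. If $v$ has parent $u$, then (3.5) gives
$$V_v\le\max(\lambda^{|v|}\|o_v\|,\ V_u/4).$$
Each parent has two children. So, summing over all nodes,
$$\sum_vV_v^j\le\|\Phi z\|_j^j+\tfrac12\sum_vV_v^j .$$
Hence $\sum_vV_v^j\le2\|\Phi z\|_j^j$. At a leaf, $V_v$ is $\lambda^h$ times the absolute value of its entry. This proves the first inequality.

Each output has $M2^r$ scalar coordinates, and the registers of one root have fewer than that in total. By Lemma 3.2,
$$\|b\|_j^j\le M2^r\eta^j\Big(\sum_{v\text{ root}}(S^r_v)^j+\sum_vV_v^j\Big)\le3M2^r\eta^j\|\Phi z\|_j^j.\qquad\square$$

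## 4 Reducing the Number of Equations

### 4.1 A Gaussian Lemma

We use two published bounds for a $d\times p$ matrix with independent standard normal entries, $p\le d$.

- If $p\ge2$ and $g=d-p+1$, its least singular value is below $t$ with probability at most $(e\sqrt d\,t/g)^g$ [12, Proposition A.3].
- Its largest singular value exceeds $\sqrt d+\sqrt p+t$ with probability at most $e^{-t^2/2}$ [5, Theorem II.13].

**Lemma 4.1** *Let $\mathcal F$ be a nonempty family of $p$-element subsets of $\{1,\dots,N\}$, with $2\le p\le d$. Let $g=d-p+1$ and $1\le s\le\min(d,N)$. Put*
$$\alpha_-=\frac g{ed}(4|\mathcal F|)^{-1/g},\qquad\alpha_+=2+\sqrt{\frac2d\log\Big(4\binom Ns\Big)}.$$
*There is a $d\times N$ matrix $G$ such that $\|Gf\|_2\ge\alpha_-\|f\|_2$ whenever $f$ is supported on a member of $\mathcal F$, and*
$$\|Gb\|_2\le\alpha_+\big(\|b\|_2+\|b\|_1/\sqrt s\big)\qquad\text{for all }b. \tag{4.1}$$

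**Proof.** Take independent normal entries of variance $1/d$. By a union bound, the first property fails with probability at most $1/4$. Likewise, with probability at least $3/4$, every submatrix of $s$ columns has norm at most $\alpha_+$. Fix $G$ with both properties.

Split $b$ into blocks of $s$ entries, in decreasing order of magnitude. Each block after the first has $\ell^2$ norm at most $s^{-1/2}$ times the $\ell^1$ norm of the preceding block. Summing over the blocks gives (4.1). $\square$

### 4.2 Proof of Theorem 3

We may append zero rows, so assume $d=2k+\lceil\epsilon k\rceil\le3k$. Put $p=d+1-\tau$. Then $3\le p\le d\le N$.

Every positive integer $E$ satisfies $\lfloor E/3\rfloor+2\lceil E/3\rceil-1\le E$. Taking $E=\lceil\epsilon k\rceil$, we see from Lemma 3.4 that every member of $\mathcal F$ has at most $p$ elements. Enlarge each member to exactly $p$ elements, and apply Lemma 4.1 with $g=s=\tau$.

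We have $d/\tau\le9/\epsilon\le M$ and $\log|\mathcal F|\le C\tau M$. Also $\log\binom N\tau\le C\tau h$ and $h\le2^r$. Hence
$$\alpha_-\ge2^{-CM},\qquad\alpha_+\le C\sqrt h\le2^{CM}.$$
Neither bound depends on $\eta$. We may therefore take $\eta=2^{-C_1M}$, with $C_1$ an absolute constant so large that $4K^2\eta\le1$ and
$$\eta':=3M2^r\eta\le\min\Big(\frac12,\ \frac{\alpha_-}{8\sqrt M\,\alpha_+}\Big).$$

Let $z$ have at most $k$ negative entries, and write $\Phi z=f+b$ as in Lemma 3.5. Then $\|\Phi z\|_j\le2\|f\|_j$ for $j=1,2$. Since $f$ has at most $p$ nonzeros,
$$\|b\|_2+\|b\|_1/\sqrt\tau\le2\eta'\big(1+\sqrt{p/\tau}\big)\|f\|_2\le4\eta'\sqrt M\,\|f\|_2 .$$
Consequently
$$\|G\Phi z\|_2\ge\|Gf\|_2-\|Gb\|_2\ge\frac{\alpha_-}2\|f\|_2\ge\frac{\alpha_-\lambda^h}6\|z\|_2.$$

By (3.3) and (4.1), the spectral norm of $G\Phi$ is at most $2\alpha_+2^{h+r}M$. Divide $G\Phi$ by this number to obtain $A$. The required inequality then holds with the constant
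$$12\,(\alpha_+/\alpha_-)\,2^{h+r}M\lambda^{-h}.$$

Finally, $\log(1/\omega)\le CM$, so $\log\Lambda\le CM^2$ and $\log(1/\lambda)\le CrM^2$. The logarithm of our constant is therefore at most
$$ChrM^2\le C\epsilon^{-2}hr^5\le C\epsilon^{-2}L\log^5L.\qquad\square$$

### 4.3 Theorem 2 with Few Equations

It suffices to find a matrix satisfying
$$\|z\|_1\le R\,\sigma_k(z^-)\qquad\text{whenever }Az=0. \tag{4.2}$$
Indeed, $z=\hat x-x$ has $z^-\le x$, so (4.2) implies (1.2), and Theorem 1 applies.

**Lemma 4.2** *Let $0<\epsilon\le1$ and $(2+\epsilon)k\le d<n$. Some $d\times n$ matrix satisfies both the conclusion of Theorem 3 and (4.2), with $\log R\le C\epsilon^{-2}L\log^5L$.*

**Proof.** Put $k'=k+\lfloor\epsilon k/5\rfloor$. Then $(2+\epsilon/5)k'\le d$. Take $A$ and $\Gamma$ from Theorem 3 with the parameters $k'$ and $\epsilon/5$. This changes only the absolute constant in the bound on $\log\Gamma$.

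Let $Az=0$, and put $\sigma=\sigma_k(z^-)$. Obtain $b$ from $z^-$ by setting its $k'$ largest entries to zero. The entries of $b$ sum to at most $\sigma$, and each is at most $\sigma/(k'-k+1)$. So $\|b\|_2\le\sigma\sqrt{5/(\epsilon k)}$.

The vector $z+b$ has at most $k'$ negative entries. Hence $\|z+b\|_2\le\Gamma\|Ab\|_2\le\Gamma\|b\|_2$, and
$$\|z\|_1\le\sqrt n\,\|z\|_2\le(\Gamma+1)\sqrt{\frac{5n}{\epsilon k}}\;\sigma.\qquad\square$$

If $d\le12k$, then $L\le C\gamma(1+\log(1/\epsilon))$. Also $(1+\log(1/\epsilon))^6\le C/\epsilon$. So Lemma 4.2 gives the upper bound of Theorem 2 in this range.

### 4.4 Theorem 2 with Many Equations

Let $d>12k$. We shrink the problem by hashing its columns. Put
$$D=\Big\lfloor\frac d{6k}\Big\rfloor,\qquad\ell=\big\lceil5(en/k)^{4/D}\big\rceil .$$
Then $\log\ell\le C\gamma$. Lemma 4.2 with $\epsilon=1$ gives a $3k\times k\ell$ matrix $A_0$ satisfying (4.2) with a constant $R_0$, where
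$$\log R_0\le C\gamma\log^5(2\gamma).$$

Choose maps $\pi_1,\dots,\pi_D:\{1,\dots,n\}\to\{1,\dots,k\ell\}$ independently and uniformly at random. For a set $S$ of $k$ indices, let $U(S)\supset S$ consist of those $j$ with $\pi_i(j)\in\pi_i(S)$ for at least $D/2$ values of $i$.

Condition on the values of the maps on $S$. The indices outside $S$ then belong to $U(S)$ independently, each with probability at most $2^D\ell^{-D/2}$. So the probability that $|U(S)|\ge2k$ for some $S$ is at most
$$(en/k)^{2k}(4/\ell)^{Dk/2}<1.$$
Fix maps for which $|U(S)|<2k$ for all $S$. Let $\Pi_i$ be the matrix that sums a vector over each fiber of $\pi_i$.

Next apply Lemma 4.1 with $\lfloor d/2\rfloor\ge6k$ rows, $N=n$, $s=k$, and the family of all sets of size $3k$. Here $g\ge\lfloor d/2\rfloor/2$, so the resulting matrix $G$ has $\alpha_+/\alpha_-\le e^{C\gamma}$. Let $A$ consist of the rows of $A_0\Pi_1,\dots,A_0\Pi_D$ and $G$. There are at most $d$ of them, and we append zero rows if necessary.

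Suppose $Az=0$. Let $S$ index the $k$ largest entries of $z^-$, and put $\sigma=\sigma_k(z^-)$ and $U=U(S)$. The negative entries of $\Pi_iz$ outside $\pi_i(S)$ have total magnitude at most $\sigma$. Hence $\|\Pi_iz\|_1\le R_0\sigma$. Since $|z_j|=z_j+2z_j^-$, it follows that
$$\sum_{j:\ \pi_i(j)\notin\pi_i(S)}|z_j|\le(R_0+2)\sigma .$$
Each $j\notin U$ occurs in at least half of these $D$ sums. Therefore
$$\|z_{U^c}\|_1\le2(R_0+2)\sigma. \tag{4.3}$$

Write $z=f+b$, where $f$ keeps the entries in $U$ and the $k$ entries of largest magnitude outside $U$. Then $f$ has at most $3k$ nonzeros, and
$$\|b\|_2+\|b\|_1/\sqrt k\le2\|z_{U^c}\|_1/\sqrt k.$$
Since $Gf=-Gb$,
$$\|f\|_1\le\sqrt{3k}\,\|f\|_2\le2\sqrt3\,\frac{\alpha_+}{\alpha_-}\,\|z_{U^c}\|_1.$$
Together with (4.3), this proves (4.2) with $R\le e^{C\gamma}(R_0+2)$. The proof of Theorem 2 is complete. $\square$

### 4.5 The Corollaries

For Corollary 1.1, note that $\hat x-x_{[k]}$ has at most $k$ negative entries, and that
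$$\|A(\hat x-x_{[k]})\|_2\le2\nu+\|x-x_{[k]}\|_2.$$
Now apply Theorem 3 and the triangle inequality.

For Corollary 1.2, use Lemma 4.2 with $\epsilon=\min(1,\rho^{-1}-2)$. The quantity $L$ stays bounded as $n\to\infty$. $\square$

## 5 Discussion

### 5.1 The Remaining Gap

For fixed $\epsilon$ and large $\gamma$, the two bounds of Theorem 2 differ by a factor of order $\log^5\gamma$. We do not know whether this factor can be removed. In particular, we have not decided whether $O(k)$ equations permit a ratio that is a fixed power of $n/k$. In our proof the factor comes from using $r$ registers, each of length of order $r^2$, where $r$ is of order $\log\gamma$.

A power of $n/k$ is also unavoidable in Theorem 3 when $d\le3k$. A matrix of spectral norm at most 1 has a column of length at most $\sqrt{d/n}$, so $\Gamma\ge\sqrt{n/d}$.

### 5.2 The Endpoint and Explicit Matrices

Our bounds deteriorate as $\epsilon\to0$, and they say nothing about $d=2k$. It would be interesting to know whether every fully neighborly polytope with many vertices has a ratio exponential in $k$.

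The encoding $\Phi$ is explicit, but the matrix $G$ and the maps $\pi_i$ are obtained by random choice. We do not give a deterministic construction with the same bounds.

## Appendix

**Proof of Lemma 3.1.** We may work one scalar coordinate at a time. Let $|F|$ be the sum of the absolute values of the coefficients of a polynomial $F$. If $\deg F<M$ and $c\in\{-1,0,1\}$, then
$$\sum_a|F^{(a)}(c)|/a!\le2^M|F|. \tag{A.1}$$
Thus $\|\mu\|\le3\cdot2^M\|\xi\|$. Moving each $\xi^c$ to a nearest point of its cone changes the moments by at most $3\cdot2^M\beta$. So it suffices to treat $\beta=0$, and then enlarge $K$ by a factor $2^{CM}$.

Put
$$\Omega(t)=\prod_c(t-c)^{q_c},\qquad \Omega_c(t)=\Omega(t)/(t-c)^{q_c}.$$
For $a<q_c$, let $J_{c,a}$ be the Taylor polynomial of $1/\Omega_c$ at $c$ of degree less than $q_c-a$, and set
$$F_{c,a}=(t-c)^a\,\Omega_c\,J_{c,a}.$$
This Hermite basis polynomial has degree less than $q$. Its Taylor coefficients of order less than $q_{c'}$ at each point $c'$ all vanish, except that the coefficient of order $a$ at $c$ equals 1.

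The points $c$ are at mutual distance at least 1. So the $j$-th Taylor coefficient of $1/\Omega_c$ at $c$ is bounded in absolute value by that of $(1-t)^{-(q-q_c)}$ at zero. This is at most $2^{q-q_c+j}\le2^M$ for $j<q_c$. It follows that $|F_{c,a}|\le4^M$.

For cones of the first kind, $\xi^c_a=\langle F_{c,a}\rangle$. Hence $\|\xi\|\le4^MH$.

For cones of the second kind,
$$\langle\Omega\rangle=\sum_c\Omega_c(c)\,\xi^c_{q_c}.$$
Here $\xi^c_{q_c}\ge0$, and $\Omega_c(c)\ge1$ because the types are even. Since $|\Omega|\le2^M$, we get $0\le\xi^c_{q_c}\le2^MH$. Since $\Omega$ is monic of degree $q$ and $\langle\Omega\rangle\ge0$, we also get
$$\mu_q\ge-2^M\max_{a<q}|\mu_a|,$$
which is (3.2). For $a<q_c$, (A.1) shows that $\xi^c_a$ differs from $\langle F_{c,a}\rangle$ by at most $8^M\sum_{c'}\xi^{c'}_{q_{c'}}$. Hence $\|\xi\|\le4\cdot16^MH$.

In both cases the bound on $\|\mu\|$ in (3.1) follows from $\|\mu\|\le3\cdot2^M\|\xi\|$. $\square$

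## References

[1] N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. In *Proc. 36th IEEE Symposium on Foundations of Computer Science*, 1995.

[2] K. Bangachev, G. Bresler, J. Kogan and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? Preprint, 2026.

[3] R. G. Baraniuk, V. Cevher, M. F. Duarte and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 56:1982–2001, 2010.

[4] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22:211–231, 2009.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pages 317–366. North-Holland, 2001.

[6] D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA*, 102:9446–9451, 2005. Theorem numbers refer to the version of April 8, 2005.

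[7] D. L. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. *Proc. Natl. Acad. Sci. USA*, 102:9452–9457, 2005.

[8] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22:1–53, 2009.

[9] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 26:629–640, 2010.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[11] D. Gale. Neighborly and cyclic polytopes. In *Proc. Sympos. Pure Math.*, Vol. VII, pages 225–232. Amer. Math. Soc., 1963.

[12] N. Halko, P. G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

[13] P. Indyk, H. Q. Ngo and A. Rudra. Efficiently decodable non-adaptive group testing. In *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

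[14] A. Juditsky, F. Kılınç Karzan and A. Nemirovski. Verifiable conditions of $\ell_1$-recovery for sparse signals with sign restrictions. *Math. Program.*, 127:89–122, 2011.

[15] V. I. Morgenshtern and E. J. Candès. Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.*, 9:412–444, 2016.

[16] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 12:315–323, 1980.

[17] M. Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770, 2013.

[18] H. B. Zarucha and P. Jung. Non-negative sparse recovery at minimal sampling rate. arXiv:2409.00503, 2024.
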